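# On Granger causality and the effect of interventions when the latent processes are passive

Claude

*Autonomous unpublished manuscript*

**Abstract** Granger defined causality relative to all the information in the universe, so that a relation found among a few observed series is only prima facie causal. We give conditions under which the original definition can be decided from the observed series although confounders remain unobserved. The full system is a stationary Markov chain with a positive transition density. Its latent part is called passive if detailed balance holds up to a factor involving only the observed series. For finite state spaces, this means that the observed series carry all the entropy production of the system. Passivity allows arbitrary directed relations among the observed series. Assuming reversibility, or passivity with bounded log-densities, we prove that the observed law determines whether one series causes another relative to the whole system, provided each of the two has its own noise. No faithfulness, genericity or bound on the latent dimension is needed. The observed law also determines a weighted effect of intervening in a finite-valued treatment with its own noise, and whether that treatment has latent parents. For reversible systems we characterise the identifiable propensity weights for a binary treatment, bound sequential effects, and give tests valid in finite samples.

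**Keywords** Causal inference · Detailed balance · Granger causality · Identifiability · Latent confounding · Time series

## 1 Introduction

Causal statements about a time series usually depend on variables that have not been measured. For Granger (1969, 1980), one series causes another if it improves predictions that already use all other information in the universe. In the approach based on interventions, effects are computed after adjusting for a sufficient set of covariates, and sufficiency is again a statement about everything else. Eichler and Didelez (2010) connected the two approaches through back-door and front-door criteria. They take the Granger causal graph of the full system as given, and ask when a reduced information set can justify treating a prima facie cause as a cause.

Later work has dealt with latent processes in several ways. Given a graph, identifiability is decided by the algorithm of Shpitser and Pearl (2006), adapted to time series by Jahn et al. (2025). Its answer is negative when a latent process directly confounds a treatment and its child. Without a graph, independence relations determine an equivalence class of structures, provided faithfulness is assumed (Mogensen and Hansen 2020). Geiger et al. (2015) identify direct effects in generic linear autoregressions with non-Gaussian noise and no more latent than observed components. Proxy methods require rank or completeness conditions relating the observations to the latent state (Miao et al. 2018; Tennenholtz et al. 2020; Nair and Jiang 2021).

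Statistical physics suggests a different kind of assumption. In a reversible system, the fluctuation–dissipation theorem expresses the response to an infinitesimal perturbation through unperturbed correlations (Kubo 1966; Dembo and Deuschel 2010). This concerns an average response and does not by itself decide a conditional independence given latent variables. Ordinary Granger analysis can still mislead under detailed balance (Del Tatto et al. 2025). For asynchronous Glauber dynamics, interactions can be detected from updates so close together that the neighbours stay fixed (Bresler et al. 2018; Gaitonde et al. 2025). That device is unavailable in a time series whose components all move at every step.

We show that the reduced information set need not contain the confounders if it contains the *irreversibility* of the system. The argument has two parts. First, the observed past can be reweighted so that, given the complete present state, past and future become independent copies of each other. Yesterday's treatment is then a second draw from the latent mechanism that assigns tomorrow's treatment, and comparing the two amounts to a randomised experiment. Secondly, the same assumption prevents latent variables from modifying the odds ratio between cause and effect. Effects therefore cannot cancel across latent states, and the experiment detects every direct causal relation.

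Several ingredients are known. The reweighting rests on the path reversal identity of Crooks (2000). Besag and Clifford (1989) obtained exchangeable draws by running a chain in both directions. The absence of effect modification extends the pairwise form of reversible synchronous dynamics (Kozlov and Vasilyev 1980). Further connections are noted where they arise.

Section 2 introduces passive latent processes. Section 3 contains the main results, Theorems 3.1 and 3.2. Section 4 treats effects of interventions, and Sect. 5 inference and sensitivity for reversible systems. Limitations are discussed in Sect. 6. All proofs are in the appendix.

## 2 Time series with passive latent processes

### 2.1 Noncausality and interventions

Let $X(t)=(X_v(t))_{v\in V}$, $t\in\mathbb Z$, with $V$ finite. Each component takes values in a standard Borel space, so a latent component may have any dimension. Only $X_S$, $S\subseteq V$, is observed, and $a,b\in S$. We write $\overline X_B(t)$ for the history of $X_B$ up to time $t$, and $-a$ for $V\setminus\{a\}$. The following is assumed throughout.

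**Assumption (M)** $X$ is a stationary Markov chain with a strictly positive transition density $p(z,z')$ with respect to a product probability measure $\nu$.

The stationary density is denoted by $\pi$. Identities between densities in our assumptions are required to hold everywhere. The observed series $X_S$ need not be Markov of any order.

We write $e(\cdot\mid z)$ and $f(\cdot\mid z)$ for the densities of $X_a(t+1)$ and $X_b(t+1)$ given $X(t)=z$. For finite ranges they denote probabilities. The series $X_a$ has its *own noise* if

$$p(z,z')=e(z'_a\mid z)\,p_{-a}(z'_{-a}\mid z).$$

This is contemporaneous independence of $X_a$ and $X_{-a}$. It places no restriction on lagged confounding.

For $a\ne b$, the series $X_a$ is *Granger noncausal for $X_b$ with respect to $X_V$* if

$$X_b(t+1)\perp\!\!\!\perp \overline X_a(t)\mid \overline X_{-a}(t).$$

The conditioning set includes all latent series, so $X_V$ plays the role of Granger's universe.

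Interventions obey the stability assumptions of Eichler and Didelez (2010). At an intervention time, $X_{-a}$ is drawn from its usual conditional distribution and $X_a$ is drawn independently according to the chosen strategy. All other transitions are unchanged.

An individual intervention is placed at time 1, and $\mathbb E_x$ denotes expectation when $X_a(1)$ is set to $x$. An *outcome* $Y$ is a bounded function of $X_S(0),X_S(1),\dots$. We use the notation

$$Z=X(0),\quad L=X_S(0),\quad A=X_a(1),\quad A^-=X_a(-1),\quad m_x(z)=\mathbb E_x[Y\mid Z=z].$$

### 2.2 Passivity

**Definition 2.1** The latent processes are *passive* if there are a positive probability density $\mu$ and a measurable function $F$ of the observed coordinates such that

$$\mu(z)\,p(z,z')=\exp\{F(z_S,z'_S)\}\,\mu(z')\,p(z',z). \tag{2.1}$$

The system is *reversible* if (2.1) holds with $F=0$ and $\mu=\pi$.

If $S=V$, passivity holds trivially. It thus weakens both reversibility and the assumption that nothing is latent.

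To interpret it, let $D_n(B)$ be the relative entropy of the law of $(X_B(0),\dots,X_B(n))$ with respect to that of $(X_B(n),\dots,X_B(0))$. Then $D_n(V)/n$ is the entropy production per step, and $D_n(S)/n$ is its visible part (Roldán and Parrondo 2010). The *affinity* of a triangle is

$$\mathcal A(z_0,z_1,z_2)=\log\frac{p(z_0,z_1)\,p(z_1,z_2)\,p(z_2,z_0)}{p(z_1,z_0)\,p(z_2,z_1)\,p(z_0,z_2)}.$$

**Proposition 2.2** *For finite state spaces the following are equivalent.*

(i) *The latent processes are passive.*

(ii) *The affinity depends only on the observed coordinates of its arguments.*

(iii) *$D_n(V)-D_n(S)=o(n)$.*

*Example 2.3* Let the components be binary and conditionally independent given the past, with

$$\operatorname{logit}\mathbb P(X_v(t+1)=1\mid X(t))=\theta_v+\sum_{u}J_{vu}X_u(t).$$

Then $p(z,z')=\exp(\theta^\top z'+z'^\top Jz)/N(z)$. Taking $\mu(z)\propto N(z)\exp(\theta^\top z)$ gives $F=z'^\top(J-J^\top)z$. The latent processes are therefore passive if $J_{uv}=J_{vu}$ whenever $u$ or $v$ is latent. The coefficients among the observed series are arbitrary, as are the number, signs and strengths of the latent couplings. If $a\to b$ and a latent series is coupled to both, neither criterion of Eichler and Didelez (2010) applies.

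*Example 2.4* Some restriction on the latent processes is necessary. Let $X_u$ be a sequence of independent fair signs. Let $X_a(t+1)$ and $X_w(t+1)$ be copies of $X_u(t)$, and $X_b(t+1)$ a copy of $X_w(t)$, each flipped independently with a small probability. Then $X_a$ does not cause $X_b$. Yet $(X_a,X_b)$ has the law of a fully observed system in which $X_b(t+1)$ is a noisy copy of $X_a(t)$. Here the latent series drive the observed ones without being affected in return, and they are not passive.

Our main results concern the following class.

**Assumption (P)** Either the system is reversible, or (2.1) holds with $\log p$ and $\log\mu$ bounded.

Boundedness is automatic for finite state spaces. The function $F$ is antisymmetric. Multiplying $\mu$ by $\exp g(z_S)$ adds $g(y)-g(y')$ to $F(y,y')$, so we may normalise $F$ by

$$\int F(y,y')\,\nu_S(dy')=0. \tag{2.2}$$

We keep $\nu_S$ fixed. A quantity is *identified* if it takes the same value in any two systems that satisfy the stated assumptions and have the same law of $X_S$. The two systems may have different latent components.

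## 3 Identification of Granger causality

### 3.1 The mirror law

The *mirror law* $\mathbb Q$ is defined as follows. Draw $X(0)$ from $\mu$. Given $X(0)$, generate $X(1),X(2),\dots$ and $X(-1),X(-2),\dots$ as two independent runs of the chain, both with the forward density $p$. For a reversible system, $\mathbb Q=\mathbb P$. Otherwise $\mathbb Q$ is a hypothetical distribution, but its observed part can be recovered.

**Theorem 3.1** (Mirror law) *Under (P), the function $F$ is identified almost everywhere, and the law of $X_S$ under $\mathbb Q$ is identified. For every $k\ge0$ and every bounded function $G$ of $\{X_S(t),\,t\ge-k\}$,*

$$\mathbb E_{\mathbb Q}G=\lim_{n\to\infty}\frac{\mathbb E[\Lambda_nG]}{\mathbb E\Lambda_n},\qquad \Lambda_n=\exp\Big\{-\sum_{t=-n+1}^{0}F\big(X_S(t-1),X_S(t)\big)\Big\}. \tag{3.1}$$

Under $\mathbb Q$, the variables $A$ and $A^-$ are independent draws from $e(\cdot\mid Z)$. They have the same relation to every confounder in $Z$, but only $A$ acts on the future.

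### 3.2 Causality relative to the whole system

**Theorem 3.2** (Mirror criterion) *Assume (P), and let $X_a$ and $X_b$, $a\neq b$, each have their own noise. The following are equivalent.*

(i) *$X_a$ is Granger noncausal for $X_b$ with respect to $X_V$.*

(ii) *Up to null sets, $f(y\mid z)$ does not depend on $z_a$.*

(iii) *Under $\mathbb Q$, the law of $\big(A^-,A,X_{S\setminus\{a\}}(1),X_b(2)\big)$ is unchanged when $A^-$ and $A$ are exchanged.*

(iv) *The law of $\big(X_{S\setminus\{a\}}(1),X_b(2)\big)$ after setting $X_a(1)$ to $x$ is the same for almost all $x$.*

*In particular, whether (i) holds is identified. If the system is reversible, $X_{S\setminus\{a\}}(1)$ may be omitted from (iii) and (iv).*

Thus, if all observed series have their own noise, the directed edges among them in the graph of the *full* system are determined by the observed law. This holds for every system in the class, with no exceptional parameter values. The implication from (iv) to (i) is a converse to Corollary 2.5 of Eichler and Didelez (2010).

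In a reversible system, the criterion involves only three observed variables. Noncausality relative to the whole system is equivalent to

$$\big(X_a(t-2),X_a(t),X_b(t+1)\big)\overset{d}{=}\big(X_a(t),X_a(t-2),X_b(t+1)\big). \tag{3.2}$$

The mirror law also reveals whether a treatment has latent parents.

**Theorem 3.3** (Checking the back-door condition) *Under (P), $e(\cdot\mid Z)$ is almost surely a function of $L$ if and only if $A\perp\!\!\!\perp A^-\mid L$ under $\mathbb Q$.*

The first condition says that $\mathrm{pa}(a)\subseteq S$. For a treatment with its own noise, this is what the back-door criterion of Eichler and Didelez (2010, Theorem 4.8) requires, for sequential as well as individual interventions. Under (P) it becomes a property of the observed law. The reversible case is related to the result of Burke and Rosenblatt (1958) on Markovian functions of reversible chains.

## 4 Identification of effects of interventions

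Throughout this section and the next, $X_a$ has its own noise.

### 4.1 Individual interventions

**Theorem 4.1** (Weighted effect) *Assume (P), and let $X_a$ have finite range. For any outcome $Y$ and $x\ne x'$, put $w(z)=\mu(z)\,e(x\mid z)\,e(x'\mid z)$. Then*

$$\frac{\int (m_x-m_{x'})\,w\,d\nu}{\int w\,d\nu}=\mathbb E_{\mathbb Q}[Y\mid A=x,A^-=x']-\mathbb E_{\mathbb Q}[Y\mid A=x',A^-=x], \tag{4.1}$$

*and this quantity is identified.*

The left side compares two interventions in the same population of complete states, and every state has positive weight. In Example 2.3, with $x=1$, $x'=0$ and $Y=X_b(2)$, it has the sign of $J_{ba}$. Hence the signs of all coefficients between distinct observed series are identified.

For a reversible system with binary treatment, write $e=e(1\mid Z)$ and

$$\tau_\omega=\frac{\mathbb E[\omega(e)\{m_1(Z)-m_0(Z)\}]}{\mathbb E\,\omega(e)}.$$

Then (4.1) is $\tau_\omega$ for the overlap weight $\omega(e)=e(1-e)$ of Li et al. (2018). For $Y=X_b(1+h)$ it equals

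$$\frac{\gamma_{ab}(h)-\gamma_{ab}(h+2)}{\gamma_{aa}(0)-\gamma_{aa}(2)},\qquad \gamma_{ab}(h)=\operatorname{cov}\big(X_a(t),X_b(t+h)\big). \tag{4.2}$$

This special case is a discrete fluctuation–dissipation relation, since the numerator is the linear response to a change in the log odds of treatment. No other propensity weight is identified in general, even from the entire observed law.

**Theorem 4.2** (Uniqueness of the weight) *Let $\omega:(0,1)\to[0,\infty)$ be bounded, continuous and not identically zero. Take $S=\{a,b\}$, both series binary, and $Y=X_b(2)$. Then $\tau_\omega$ is identified among the reversible systems in which it is defined if and only if $\omega(e)$ is proportional to $e(1-e)$.*

In particular, the unweighted average causal effect of a binary treatment is not identified in general. For a treatment with Gaussian innovations it is.

**Theorem 4.3** (Gaussian innovations) *Let the system be reversible, and let $A$ given $Z$ be normal with constant variance $s^2>0$ and an arbitrary mean function. Then $s^2=\frac12\mathbb E(A-A^-)^2$. Let $\varphi$ be the $N(0,2s^2)$ density. If an intervention draws $X_a(1)$ from a Lebesgue density $r(\cdot\mid L)$, the mean of any outcome is*

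$$\mathbb E_rY=\mathbb E\left[\frac{r(A\mid L)}{2\varphi(A-A^-)}\,Y\right]. \tag{4.3}$$

*In particular, $\mathbb E_xY$ is identified for almost every $x$.*

Formula (4.3) achieves inverse probability weighting without observing the variables on which treatment depends. The rest of the system may be nonlinear and non-Gaussian. For instance, the assumptions hold if consecutive states $(x,u)$ and $(x',u')$ have joint density proportional to

$$\exp\{-\tfrac12x^2-\tfrac12x'^2+\rho xx'+xg(u')+x'g(u)\}\,\Gamma(u,u'),$$

with $|\rho|<1$, $g$ bounded, and $\Gamma$ positive, symmetric and integrable.

### 4.2 Sustained and sequential interventions

In this subsection $X_a$ has finite range.

**Theorem 4.4** (Sustained intervention) *Assume (P). Suppose that, for some bounded $g$, we have $F(y,y')=g(y)-g(y')$ whenever $y_a=y'_a=x$. If $X_a$ is held at $x$ from time 1 onwards, the law of $X_S(t)$ converges in total variation. The limit is the $\mathbb Q$-law of $L$, reweighted in proportion to*

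$$\exp\{-g(L)\}\,1\{X_a(0)=X_a(1)=x\}.$$

The condition on $F$ holds automatically if $S=\{a,b\}$ and $X_b$ is binary. It also holds in reversible systems, where the long-run law of $X_b$ is its observational law given $X_a(t)=X_a(t+1)=x$. The latter is the synchronous counterpart of intervention by conditioning in Gibbs samplers (Lauritzen and Richardson 2002).

For other strategies we obtain bounds that contain no sensitivity parameter. Put

$$\bar e_x(L)=\mathbb P(A=x\mid L),\qquad \tilde e_x(L)=\mathbb P(A=x\mid L,A^-=x).$$

**Theorem 4.5** (Observable bounds) *Let the system be reversible and $0\le Y\le1$.*

(i) *With $I=1\{A=x\}$ and $I^-=1\{A^-=x\}$,*

$$0\le \mathbb E_xY-\mathbb E\Big[YI\Big(\frac2{\tilde e_x}-\frac{I^-}{\tilde e_x^2}\Big)\Big]\le \mathbb E\Big[1-\frac{\bar e_x}{\tilde e_x}\Big].$$

(ii) *Let a strategy $r$ assign treatment at times $1\le t_1<\dots<t_K$ with probabilities $r_k(\cdot\mid\overline X_S(t_k-1))$. Put $W_0=1$ and*

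$$W_k=\prod_{j\le k}\frac{r_j\big(X_a(t_j)\mid \overline X_S(t_j-1)\big)}{\bar e_{X_a(t_j)}\big(X_S(t_j-1)\big)},\qquad \chi^2=\sum_x\mathbb E\Big[\frac{\tilde e_x}{\bar e_x}-1\Big].$$

*Then, with the convention $0\cdot\infty=0$,*

$$\big|\mathbb E_rY-\mathbb E[W_KY]\big|\le\chi\sum_{k=0}^{K-1}(\mathbb EW_k^2)^{1/2}.$$

The interval in (i) is never longer than that of Manski (1990), which has length $1-\mathbb P(A=x)$. Both bounds collapse to a point when the condition of Theorem 3.3 holds.

## 5 Inference and sensitivity for reversible systems

Criterion (3.2) can be tested on a single trajectory without knowing how fast the system mixes. Write $A_t=X_a(t+1)$ and $A_t^-=X_a(t-1)$.

**Theorem 5.1** (Finite samples) *Let the system be reversible and $0<\alpha<1$.*

(i) *Let $|\psi|\le1$ and $\psi(x,x',y)=-\psi(x',x,y)$. If $X_a$ is Granger noncausal for $X_b$ with respect to $X_V$, the event*

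$$\Big|\sum_{t=1}^T\psi\big(A_t,A^-_t,X_b(t+2)\big)\Big|\ge(1+\sqrt2)\sqrt{2T\log(2/\alpha)} \tag{5.1}$$

*has probability at most $\alpha$.*

(ii) *Let $X_a$ and $X_b$ be binary, each with its own noise, and let $e$ and $f$ take values in $[\varepsilon,1-\varepsilon]$. The log odds ratio of $X_a(t)$ and $X_b(t+1)$ given $X_{-a}(t)$ is a constant $J$. If $J\neq0$ and $T\ge187\log(2/\alpha)/(\varepsilon^4J^2)$, then (5.1) with $\psi=(x-x')(2y-1)$ has probability at least $1-\alpha$.*

Neither the level nor the required sample size depends on the latent dimension or on a mixing rate.

Finally, the bias caused by irreversibility is controlled by the entropy production $\Sigma=D_1(V)$. This is in the spirit of Harada and Sasa (2005).

**Proposition 5.2** *Let $X_a$ be binary and $0\le Y\le1$. Without assuming (P),*

$$\Big|\mathbb E[(A-A^-)Y]-\mathbb E\big[e(1-e)\{m_1(Z)-m_0(Z)\}\big]\Big|\le\sqrt{\Sigma/8}.$$

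*The order $\sqrt\Sigma$ cannot be improved as $\Sigma\to0$.*

## 6 Discussion and conclusions

Granger's original definition is usually regarded as impossible to check, because one cannot condition on unrecorded information. Theorems 3.1 and 3.2 give a nonparametric class in which the observed law nevertheless decides it. The class allows one-way causation among the observed series and confounding of any strength. Within it, the absence of latent parents is also decidable.

The assumptions are substantive. Passivity suits systems whose latent couplings are reciprocal, such as a thermal environment or unobserved agents with symmetric interactions. It excludes the one-way confounding of Example 2.4, which also shows that passivity cannot be verified from the observed law. The assumption of own noise must hold on the time scale of the observations, and subsampling will generally destroy it.

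The results on interventions have limits too. Outside the reversible case, the weight in (4.1) involves $\mu$ rather than the stationary density. General sequential effects are only bounded, and only for reversible systems. Moreover, the variance of $\Lambda_n$ may grow exponentially, and we have not developed inference based on (3.1). Finding the attainable rates for passive systems that are not reversible is a natural next problem.

## Appendix

### A. Two lemmas

**Lemma A.1** *Under $\mathbb Q$, and conditionally on $Z$, the variable $A^-$ has density $e(\cdot\mid Z)$ and is independent of $\{X(t),\,t\ge1\}$. If $X_a$ has its own noise, then $A$, $A^-$ and $X_{-a}(1)$ are independent given $Z$, and $\mathbb E_{\mathbb Q}[Y\mid Z,A,A^-]=m_A(Z)$.*

*Proof* The first claim is the definition of $\mathbb Q$. With own noise, conditioning on $A=x$ leaves the law of $X_{-a}(1)$ given $Z$ unchanged, as does setting $A$ to $x$. Later transitions are the same in both cases. □

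**Lemma A.2** *Let $\psi_t$ be a function of $X(t-1),\dots,X(t+2)$ with $|\psi_t|\le1$. Then*

$$\mathbb P\Big(\Big|\sum_{t=1}^T\{\psi_t-\mathbb E[\psi_t\mid X(t)]\}\Big|\ge(1+\sqrt2)\sqrt{2T\log(2/\alpha)}\Big)\le\alpha .$$

*Proof* We use forward and backward martingales, as in Lyons and Zheng (1988). Let $\bar\psi_t=\mathbb E[\psi_t\mid X(s),s\ge t]$. By the Markov property, $\bar\psi_t$ is a function of $X(t),X(t+1),X(t+2)$, and $\mathbb E[\bar\psi_t\mid\overline X(t)]=\mathbb E[\psi_t\mid X(t)]$.

The terms $\psi_t-\bar\psi_t$ are martingale differences in reversed time. The terms $\bar\psi_t-\mathbb E[\psi_t\mid X(t)]$ are forward martingale differences along the even times, and also along the odd times. All have conditional range at most 2. By Hoeffding's lemma, a sum $R$ of $n$ such differences satisfies $\mathbb E\exp(\lambda R)\le\exp(\lambda^2v^2/2)$ with $v=\sqrt n$.

By Hölder's inequality, the constants $v$ add when sums are added. The total is at most $\sqrt T+\sqrt{2T}$, and Chernoff's bound gives the claim. □

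### B. Proofs

*Proof of Theorem 3.1* Let $h=\pi/\mu$. Under (P), $\log h$ is bounded: either $h=1$, or $\pi$ inherits the bounds on $p$. Let $q_n$ be the density of $n+1$ consecutive states, and put $F_n=\sum_{t=1}^nF(z_{t-1,S},z_{t,S})$. Applying (2.1) $n$ times gives

$$q_n(z_0,\dots,z_n)=h(z_0)\exp(F_n)\,\mu(z_n)\prod_{t=1}^np(z_t,z_{t-1})=\frac{h(z_0)}{h(z_n)}\exp(F_n)\,q_n(z_n,\dots,z_0). \tag{B.1}$$

Since $F_n$ involves only observed coordinates, the latent ones can be integrated out. The observed density $q^S_n$ thus satisfies

$$\Big|\log\frac{q^S_n(y_0,\dots,y_n)}{q^S_n(y_n,\dots,y_0)}-F_n\Big|\le2\sup|\log h|. \tag{B.2}$$

Suppose that a second system has the same observed law and function $F'$, and put $H=F-F'$. By (B.2), $\sum_{t=1}^nH(y_{t-1},y_t)$ is bounded almost everywhere, uniformly in $n$. By (2.2) and antisymmetry, $H$ integrates to zero in either argument. The $n$ summands are therefore orthogonal in $L^2(\nu_S^{n+1})$. Hence $n\|H\|_2^2$ is bounded, so $H=0$ almost everywhere. This identifies $F$.

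If the system is reversible, then $\Lambda_n=1$ and $\mathbb Q=\mathbb P$, so (3.1) holds. Otherwise, apply the first equality in (B.1) to the times $-n,\dots,0$. For $n\ge k$ it gives

$$\mathbb E[\Lambda_nG]=\mathbb E_{\mathbb Q}[G\,h(X(-n))]=\mathbb E_{\mathbb Q}\big[G\,(P^{n-k}h)(X(-k))\big],$$

where $P$ is the transition operator. Since $p$ is bounded below by some $c>0$, each application of $P$ contracts the oscillation of a function by the factor $1-c$. Thus $P^{n-k}h$ converges uniformly to $\int h\pi\,d\nu>0$. Dividing by the same expression with $G=1$ proves (3.1). Its right side depends only on the observed law. □

*Proof of Proposition 2.2* If (i) holds, (B.1) and (B.2) show that $D_n(V)$ and $D_n(S)$ both equal $\mathbb EF_n+O(1)$. This gives (iii).

Assume (iii), let $\mathbb P^-$ be the law of the reversed chain, and take $n=3m$. By the chain rule, $D_n(V)-D_n(S)$ is the conditional relative entropy of the full path given the observed path. By the chain rule again, it is at least the conditional relative entropy given the observed path and $X(0),X(3),\dots,X(3m)$.

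Under this conditioning the $m$ blocks are independent, under both $\mathbb P$ and $\mathbb P^-$. The lower bound therefore equals $m\delta$, where $\delta$ is the conditional relative entropy of $(X(1),X(2))$ given $X(0),X(3),X_S(1),X_S(2)$. Hence $\delta=0$. This means that the likelihood ratio of $(z_0,z_1,z_2,z_3)$ does not depend on the latent coordinates of $z_1$ and $z_2$. For $z_3=z_0$ the ratio is $\exp\mathcal A(z_0,z_1,z_2)$. Since $\mathcal A$ is invariant under cyclic shifts, (ii) follows.

If (ii) holds, fix a state $o$. Then (2.1) holds with $\mu(z)\propto p(o,z)/p(z,o)$ and $F=\mathcal A(o,z,z')$. □

*Proof of Theorem 3.2* Write $U=X_{-a}(1)$.

If (ii) holds, the law of $X_b(2)$ given $\overline X(1)$ is a function of $U$, which gives (i). If (i) holds, the distribution $f(\cdot\mid A,U)$ is almost surely a function of $(\overline X(0),U)$. Given these variables, $A$ has the positive density $e(\cdot\mid Z)$. So $f(\cdot\mid x,U)$ is the same for almost all $x$, which is (ii).

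By Lemma A.1, the $\mathbb Q$-density of $(A^-,A,U,X_b(2))$ at $(x',x,u,y)$, given $Z=z$, is

$$e(x'\mid z)\,e(x\mid z)\,p_{-a}(u\mid z)\,f(y\mid x,u). \tag{B.3}$$

Under (ii) this is symmetric in $x$ and $x'$, which gives (iii). An intervention in $X_a(1)$ does not affect $U$, so (ii) also gives (iv). These steps have not used that $X_b$ has its own noise.

For the converses, write $z=(x,u)$ with $x=z_a$, and $z'=(y,u')$ with $y=z'_b$. Factorise the left side of (2.1) using the own noise of $X_b$, and the right side using that of $X_a$:

$$\mu(x,u)\,f(y\mid x,u)\,p_{-b}(u'\mid x,u)=\exp\{F(z_S,z'_S)\}\,\mu(y,u')\,e(x\mid y,u')\,p_{-a}(u\mid y,u').$$

Fix any value of $u'$, and let $u_S$ be the observed part of $u$. We obtain

$$f(y\mid x,u)=\kappa(x,y,u_S)\,C(x,u)\,D(y,u), \tag{B.4}$$

where $\kappa=\exp(F)\,e(x\mid y,u')$ and $C,D$ are positive. The only factor joining $x$ and $y$ is free of the latent part of $u$.

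Put $R=\kappa(x,y,u_S)/\kappa(x',y,u_S)$ and $k(x,x',u_S,y)=R/(1+R)$. Define

$$\Delta(x,x',u)=\int k(x,x',u_S,y)\,\{f(y\mid x,u)-f(y\mid x',u)\}\,\nu_b(dy).$$

By (B.4), $f(y\mid x,u)=cR\,f(y\mid x',u)$ with $c=C(x,u)/C(x',u)$. Both densities integrate to one, so we may subtract $1/(1+c)$ from $k$. This yields

$$\Delta(x,x',u)=\int\frac{(cR-1)^2}{(1+R)(1+c)}\,f(y\mid x',u)\,\nu_b(dy)\ \ge0, \tag{B.5}$$

with equality only if $f(\cdot\mid x,u)=f(\cdot\mid x',u)$ almost everywhere.

By (B.3),

$$\mathbb E_{\mathbb Q}\,k\big(A,A^-,U_S,X_b(2)\big)-\mathbb E_{\mathbb Q}\,k\big(A^-,A,U_S,X_b(2)\big)=\mathbb E_{\mathbb Q}\,\Delta(A,A^-,U).$$

Under (iii) the left side vanishes. Since $(A,A^-,U)$ has a positive density, $\Delta=0$ almost everywhere, and (ii) follows. Under (iv), $\mathbb E\,\Delta(x,x',U)=0$ for almost all $(x,x')$, and (ii) follows in the same way.

Identification follows from (iii) and Theorem 3.1. If $F=0$, then $\kappa$ and $k$ do not depend on $u_S$, which proves the last assertion. □

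*Proof of Theorem 3.3* For a measurable set $B$, put $e_B=\mathbb P(A\in B\mid Z)$. Lemma A.1 gives

$$\operatorname{cov}_{\mathbb Q}\big(1\{A\in B\},1\{A^-\in B'\}\mid L\big)=\operatorname{cov}_{\mathbb Q}(e_B,e_{B'}\mid L).$$

If $e(\cdot\mid Z)$ is a function of $L$, all these covariances vanish. Conversely, take $B'=B$ in a countable generating algebra. Each $e_B$ is then a function of $L$, $\mathbb Q$-almost surely. The laws of $Z$ under $\mathbb P$ and $\mathbb Q$ are equivalent, so the same holds under $\mathbb P$. □

*Proof of Theorem 4.1* By Lemma A.1,

$$\mathbb E_{\mathbb Q}[Y\,1\{A=x,A^-=x'\}]=\int m_x\,w\,d\nu,\qquad \mathbb Q(A=x,A^-=x')=\int w\,d\nu.$$

The weight $w$ is symmetric in $x$ and $x'$, which gives (4.1). Theorem 3.1 gives identification. For binary treatment, the same lemma yields

$$\mathbb E_{\mathbb Q}[(A-A^-)Y\mid Z]=e(1-e)\{m_1(Z)-m_0(Z)\}. \tag{B.6}$$

Taking $Y=X_b(1+h)$ and $Y=A$ gives (4.2). □

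*Proof of Theorem 4.2* Sufficiency is Theorem 4.1. For necessity, we construct reversible systems with a common observed law.

*Step 1: a family of systems.* Let $\xi=(i,j)\in\{0,1\}^2$ and $\rho=(\eta,q,k)\in(0,1)^2\times\{0,1\}$. Here $i$ is the value of $X_a$, $k$ is the value of $X_b$, and the other coordinates are latent. Write $\eta_1=\eta$ and $\eta_0=1-\eta$, and similarly for $q$. For a positive density $d(\rho)$, define the joint density $\lambda(\xi,\rho)=d(\rho)\,\eta_iq_j$.

The chain on $(\xi,\rho)$ with transitions $\lambda(\xi'\mid\rho)\lambda(\rho'\mid\xi)$ is reversible with respect to $\lambda(\xi)\lambda(\rho)$. In it, $X_a$ has its own noise and $e=\eta$. The chain consists of two independent interleaved copies of the alternating sequence $\xi,\rho,\xi,\dots$. Its observed law is therefore determined by the array

$$M^k(i,j;i',j')=\iint \eta_i\eta_{i'}q_jq_{j'}\,d(\eta,q,k)\,d\eta\,dq,$$

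which is the law of $(\xi(0),X_b(1),\xi(2))$.

Let $\mathcal M$ be the affine space of arrays with total mass one that are symmetric in $i,i'$ and, separately, in $j,j'$. Consider functions $d$ of integral one that are polynomials of degree at most two in each of $\eta$ and $q$. They correspond bijectively to $\mathcal M$, because a Gram matrix of linearly independent polynomials is invertible. Let $M_0$ correspond to

$$d_0=\tfrac12\{1+\tfrac12(2\eta-1)(2q-1)\}.$$

Every array in $\mathcal M$ close to $M_0$ is then realised by a density bounded away from zero.

Obtain $M$ from $M_0$ by moving a small mass from $M^0(1,1;1,1)$ to $M^1(1,1;1,1)$. Put

$$\bar q_i=\lambda(j=1\mid i),\qquad \sigma_i=\sqrt{\bar q_i(1-\bar q_i)},\qquad s_i(j)=(j-\bar q_i)/\sigma_i .$$

Direct integration gives $\bar q_0=\frac12-\frac1{36}$ and $\bar q_1=\frac12+\frac1{36}$. Moreover, $\lambda(k=1\mid 0,j)=\frac12$ and $\lambda(k=1\mid 1,j)=\beta_0+\beta_1s_1(j)$ with $\beta_1\ne0$. Hence

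$$\tau_\omega=\beta_0-\tfrac12+\beta_1\frac{\bar q_\omega-\bar q_1}{\sigma_1},\qquad \bar q_\omega=\frac{\mathbb E[\omega(\eta)q]}{\mathbb E\,\omega(\eta)}. \tag{B.7}$$

*Step 2: $\omega$ must be quadratic.* Let $\zeta$ be the residual of $\omega$ after projection in $L^2(0,1)$ onto polynomials of degree at most two. Add a small multiple of $\zeta(\eta)(q-\frac12)$ to $d$. This changes neither $M$ nor $\mathbb E\,\omega(\eta)$. It changes $\mathbb E[\omega(\eta)q]$ unless $\zeta=0$. By (B.7), identification forces

$$\omega(\eta)=b_0(1-\eta)+b_1\eta+b_*\eta(1-\eta).$$

*Step 3: $b_0=b_1=0$.* The functions $1,s_i$ form an orthonormal basis under $\lambda(\cdot\mid i)$. We can therefore expand

$$M^k(i,j;i',j')=\lambda(i,j)\,\lambda(i',j')\sum_{l,l'\in\{0,1\}}C^k_{ii'}(l,l')\,s_i(j)^l\,s_{i'}(j')^{l'}. \tag{B.8}$$

Summing over the latent values shows that the observed word $i_0,k_1,i_1,\dots,k_n,i_n$ has probability

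$$\Big\{\prod_{m=0}^n\lambda(i_m)\Big\}\,\big(C^{k_1}_{i_0i_1}\cdots C^{k_n}_{i_{n-1}i_n}\big)(0,0).$$

Now keep $\lambda(i)$ and the matrices $C$ fixed, vary $\bar q_0$ and $\bar q_1$, and define a new array by (B.8). The identity $\sum_{k,i'}\lambda(i')C^k_{ii'}(l,0)=1\{l=0\}$ shows that its marginal is the new $\lambda(i,j)$. It remains symmetric under $(i,j)\leftrightarrow(i',j')$. It thus lies in $\mathcal M$ provided its blocks with $i=0$, $i'=1$ are symmetric in $j,j'$.

These two blocks, for $k=0,1$, are equal. Under the normalised block, let $c_0$ and $c_1$ be the means of $s_0(j)$ and $s_1(j')$. They depend only on $C$. Symmetry means that $j$ and $j'$ have a common mean $\bar q_*$, that is,

$$\bar q_0+c_0\sigma_0=\bar q_1+c_1\sigma_1=\bar q_* . \tag{B.9}$$

At the original array, $\bar q_*=\frac12$ and $c_0>0>c_1$. The derivative of $\bar q_i+c_i\sigma_i$ in $\bar q_i$ is $1+c_i(1-2\bar q_i)/(2\sigma_i)$, which is positive there. So (B.9) has a solution for each $\bar q_*$ near $\frac12$, with both $\bar q_i$ increasing in $\bar q_*$. Since $\bar q_0<\frac12<\bar q_1$, the ratio $\sigma_0/\sigma_1$ is strictly increasing along this curve.

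By Step 1, these arrays are realised by reversible systems, all with the same observed law. The coefficients of $\lambda(k=1\mid i,j)$ in the basis $1,s_i$ depend only on $\lambda(i)$ and $C$. Thus (B.7) holds along the curve with unchanged $\beta_0,\beta_1$.

Finally, $\bar q_\omega=\ell_0\bar q_0+\ell_1\bar q_1+\ell_*\bar q_*$. The coefficients sum to one and are proportional to $b_0\lambda(0)$, $b_1\lambda(1)$ and $b_*\mathbb E[\eta(1-\eta)]$. These are fixed by the observed law. By (B.9),

$$\frac{\bar q_\omega-\bar q_1}{\sigma_1}=\ell_0\Big(c_1-c_0\frac{\sigma_0}{\sigma_1}\Big)+\ell_*c_1 .$$

This is constant only if $b_0=0$. Exchanging the treatment labels gives $b_1=0$. □

*Proof of Theorem 4.3* Let $\theta$ be the conditional mean of $A$ given $Z$, and $\varphi_s$ the $N(0,s^2)$ density. By Lemma A.1, $A-A^-$ is $N(0,2s^2)$. Completing the square gives

$$\frac{\varphi_s(x-\theta)\,\varphi_s(x'-\theta)}{2\varphi(x-x')}=\varphi(x+x'-2\theta).$$

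The right side integrates to one in $x'$, for all $x$ and $\theta$. By Lemma A.1, the right side of (4.3) therefore equals $\mathbb E\int r(x\mid L)\,m_x(Z)\,dx=\mathbb E_rY$. The same calculation with $Y=1$ justifies the use of Fubini's theorem. Varying $r$ identifies $\mathbb E_xY$ almost everywhere. □

*Proof of Theorem 4.4* Under the intervention, $X_{-a}$ is a Markov chain with positive transition density $p_{-a}(u'\mid x,u)$. Put

$$\lambda(u)\propto\mu(x,u)\exp\{-g(x,u_S)\}\,e(x\mid x,u).$$

Taking $z=(x,u)$ and $z'=(x,u')$ in (2.1) gives $\lambda(u)\,p_{-a}(u'\mid x,u)=\lambda(u')\,p_{-a}(u\mid x,u')$. So $\lambda$ is invariant.

An irreducible aperiodic chain with an invariant probability converges to it in total variation from almost every starting point (Tierney 1994, Theorem 1). Positivity gives irreducibility and aperiodicity, and $X_{-a}(1)$ has a density. Finally, $\lambda$ is the $\mathbb Q$-law of $X_{-a}(0)$ under the stated weight. □

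*Proof of Theorem 4.5* Write $e_x=e(x\mid Z)$. Lemma A.1 gives $\mathbb E[e_x\mid L]=\bar e_x$ and $\mathbb E[e_x^2\mid L]=\bar e_x\tilde e_x$.

For (i), the same lemma shows that the difference equals $\mathbb E[m_x(Z)(1-e_x/\tilde e_x)^2]$. We have $0\le m_x\le1$ and $\mathbb E[(1-e_x/\tilde e_x)^2\mid L]=1-\bar e_x/\tilde e_x$, which proves the claim.

For (ii), note that $\chi^2=\sum_x\mathbb E(e_x/\bar e_x-1)^2$. Let $v_k$ be the mean of $W_kY$ when interventions take place only at $t_{k+1},\dots,t_K$. Then $v_0=\mathbb E_rY$ and $v_K=\mathbb E[W_KY]$.

The regimes defining $v_{k-1}$ and $v_k$ are both observational up to time $t_k-1$. Given $\overline X(t_k-1)$ and $X_a(t_k)=x$, they give $Y$ the same mean $M_x\in[0,1]$, because $X_a$ has its own noise. Hence

$$v_k-v_{k-1}=\mathbb E\Big[W_{k-1}\sum_xr_k(x)\Big(\frac{e_x}{\bar e_x}-1\Big)M_x\Big],$$

where the probabilities are evaluated at time $t_k-1$. The inner sum is at most $\{\sum_x(e_x/\bar e_x-1)^2\}^{1/2}$ in absolute value. The Cauchy–Schwarz inequality and stationarity give $|v_k-v_{k-1}|\le\chi(\mathbb EW_{k-1}^2)^{1/2}$. Summing over $k$ completes the proof. □

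*Proof of Theorem 5.1* Under noncausality, (B.3) is symmetric in $x,x'$. Each summand in (5.1) therefore has mean zero given $X(t)$, and Lemma A.2 proves (i).

For (ii), the log odds ratio is constant by (B.4) with $F=0$. The logistic function has derivative at least $\varepsilon(1-\varepsilon)$ wherever its value lies in $[\varepsilon,1-\varepsilon]$. So $f(1\mid1,u)-f(1\mid0,u)$ has the sign of $J$ and absolute value at least $\varepsilon(1-\varepsilon)|J|$.

By (B.6), the conditional means of the summands all have the sign of $J$. Their absolute values are at least $2\varepsilon^2(1-\varepsilon)^2|J|\ge\varepsilon^2|J|/2$. Since $32(1+\sqrt2)^2<187$, the absolute value of their sum exceeds twice the threshold in (5.1). Lemma A.2 gives the claim. □

*Proof of Proposition 5.2* Put $e^-=\mathbb P(A^-=1\mid Z)$ and $\bar m=\mathbb E[Y\mid Z]$. By the Markov property, $\mathbb E[A^-Y]=\mathbb E[e^-\bar m]$. The difference to be bounded is therefore $\mathbb E[(e-e^-)\bar m]$. Since $\mathbb Ee=\mathbb Ee^-$ and $0\le\bar m\le1$, its absolute value is at most $\frac12\mathbb E|e-e^-|$.

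Now $\mathbb E|e-e^-|$ is the total variation distance between the laws of $(Z,A)$ and $(Z,A^-)$. It is at most the distance between the laws of $(X(0),X(1))$ and $(X(1),X(0))$. Pinsker's inequality bounds this by $\sqrt{\Sigma/2}$.

For the last assertion, let $X_b$ be an autonomous symmetric chain on $\{-1,1\}$ with lag-one correlation $\rho\in(0,1)$. Let $e=\{1+\delta X_b(0)\}/2$ and $Y=\{1+X_b(2)\}/2$. Treatment has no effect, but

$$\mathbb E[(A-A^-)Y]=\tfrac14\delta\rho^2(1-\rho^2),\qquad \Sigma=(1-\rho^2)\,\delta\operatorname{artanh}\delta .$$

Letting $\delta\to0$ proves the claim. □

## References

Besag J, Clifford P (1989) Generalized Monte Carlo significance tests. Biometrika 76:633–642

Bresler G, Gamarnik D, Shah D (2018) Learning graphical models from the Glauber dynamics. IEEE Trans Inf Theory 64:4072–4080

Burke CJ, Rosenblatt M (1958) A Markovian function of a Markov chain. Ann Math Stat 29:1112–1122

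Crooks GE (2000) Path-ensemble averages in systems driven far from equilibrium. Phys Rev E 61:2361–2366

Del Tatto V, Banerjee D, Hassanali A, Laio A (2025) Towards a robust approach to infer causality in molecular systems satisfying detailed balance. arXiv:2502.19384

Dembo A, Deuschel JD (2010) Markovian perturbation, response and fluctuation dissipation theorem. Ann Inst Henri Poincaré Probab Stat 46:822–852

Eichler M, Didelez V (2010) On Granger causality and the effect of interventions in time series. Lifetime Data Anal 16:3–32

Gaitonde J, Moitra A, Mossel E (2025) Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. In: Proceedings of the 57th ACM symposium on theory of computing

Geiger P, Zhang K, Gong M, Janzing D, Schölkopf B (2015) Causal inference by identification of vector autoregressive processes with hidden components. In: Proceedings of the 32nd international conference on machine learning

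Granger CWJ (1969) Investigating causal relations by econometric models and cross-spectral methods. Econometrica 37:424–438

Granger CWJ (1980) Testing for causality, a personal viewpoint. J Econ Dyn Control 2:329–352

Harada T, Sasa S (2005) Equality connecting energy dissipation with a violation of the fluctuation-response relation. Phys Rev Lett 95:130602

Jahn E, Karnik K, Schulman LJ (2025) Causal identification in time series models. arXiv:2504.20172

Kozlov O, Vasilyev N (1980) Reversible Markov chains with local interaction. In: Dobrushin RL, Sinai YG (eds) Multicomponent random systems. Dekker, New York

Kubo R (1966) The fluctuation-dissipation theorem. Rep Prog Phys 29:255–284

Lauritzen SL, Richardson TS (2002) Chain graph models and their causal interpretations. J R Stat Soc B 64:321–361

Li F, Morgan KL, Zaslavsky AM (2018) Balancing covariates via propensity score weighting. J Am Stat Assoc 113:390–400

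Lyons TJ, Zheng W (1988) A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque 157–158:249–271

Manski CF (1990) Nonparametric bounds on treatment effects. Am Econ Rev 80:319–323

Miao W, Geng Z, Tchetgen Tchetgen EJ (2018) Identifying causal effects with proxy variables of an unmeasured confounder. Biometrika 105:987–993

Mogensen SW, Hansen NR (2020) Markov equivalence of marginalized local independence graphs. Ann Stat 48:539–559

Nair Y, Jiang N (2021) A spectral approach to off-policy evaluation for POMDPs. arXiv:2109.10502

Roldán É, Parrondo JMR (2010) Estimating dissipation from single stationary trajectories. Phys Rev Lett 105:150607

Shpitser I, Pearl J (2006) Identification of joint interventional distributions in recursive semi-Markovian causal models. In: Proceedings of the 21st national conference on artificial intelligence

Tennenholtz G, Shalit U, Mannor S (2020) Off-policy evaluation in partially observable environments. In: Proceedings of the 34th AAAI conference on artificial intelligence

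Tierney L (1994) Markov chains for exploring posterior distributions. Ann Stat 22:1701–1762
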